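# SHARP LIMITS FOR COMPACT RELAXATIONS OF SUMS OF QUADRATIC ON/OFF TERMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex hull of one univariate quadratic on/off constraint has a short description in the original variables. We determine how much of this hull can be retained when $n$ such terms are added and only their sum is kept as a variable. The relaxations considered are intersections of $N$ linear matrix inequalities of order $r$, each with $k$ auxiliary variables of its own. If $\ln N+(k+1)^2\ln 2r=o(n)$, their worst-case error is at least $(\delta-o(1))n$, where $\delta$ is an approximation constant of a single term. For each fixed $\varepsilon>0$, one inequality of order $O(n)$ in the original variables has error at most $(\delta+\varepsilon)n$. The constant vanishes exactly when the off state fixes the continuous variable. For $x^2$ on $[0,1]$ with off-interval $[-M,0]$, it tends to $(42\sqrt3-45)/121\approx0.229$ as $M\to\infty$. For the cosine constraints used in Optimal Transmission Switching, with $M\ge n$, we also show that a polynomial-size relaxation needs $\Omega(n/\log n)$ auxiliary variables to stay within a constant factor of the hull.

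**Key words.** Mixed-Integer Nonlinear Programming, On/Off constraints, Linear Matrix Inequalities, Lower Bounds, Optimal Transmission Switching

**AMS subject classifications.** 90C11, 90C22, 90C25, 52A27

## 1. Introduction.

The subject of this paper is the mixed-integer set defined by

$$
y=\sum_{i=1}^n y_i,\qquad
\begin{cases}
l_1\le x_i\le u_1,\quad f(x_i)\le y_i\le \bar y, & \text{if } z_i=1,\\
l_0\le x_i\le u_0,\quad y_i=0, & \text{if } z_i=0.
\end{cases}\tag{1}
$$

Here $f(x)=ax^2+bx+c$ with $a>0$, the bounds satisfy $l_1<u_1$ and $l_0\le u_0$, and $\bar y\ge\max_{[l_1,u_1]}f$.

For $n=1$, Bestuzheva, Hijazi and Coffrin [3, Theorem 4] describe the convex hull $K$ of (1) without adding variables. Its lower boundary is

$$
h(x,z)=\min\{zf(u)\mid x=zu+(1-z)v,\ u\in[l_1,u_1],\ v\in[l_0,u_0]\}.
$$

For general $n$, one copy of their description per term gives the hull, but keeps all the variables $y_i$. Writing $t_i=(x_i,z_i)$ and projecting out the $y_i$ gives

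$$
K_n=\Big\{\Big(t_1,\dots,t_n,\sum_i y_i\Big)\ \Big|\ (t_i,y_i)\in K\text{ for all }i\Big\}.\tag{2}
$$

The section $z_1=\dots=z_n$ of $K_n$ is the hull of the single on/off constraint $\sum_i f(x_i)\le y$, the separable multivariate version of the constraint in [3]. We ask how closely a compact formulation with few or no added variables can approximate these sets.

**1.1. Related work.** Balas [1] and Ceria and Soares [5] obtain the hull of a disjunction by copying variables. Günlük and Linderoth [7] avoid the copies when the off state is a point. Hijazi et al. [10] allow a box if the constraint is monotone in each coordinate, at the price of exponentially many inequalities. Bonami et al. [4] and Vielma [22] extend this approach. Kronqvist, Misener and Tsay [15] interpolate between big-M and the hull with one added variable per group of terms.

The closest lower bound is due to Conforti, Di Summa and Faenza [6]. For some pairs of polytopes in $\mathbb R^d$, a polynomial-size linear formulation of the hull needs $\Omega(d)$ added variables, and an approximate one needs $\Omega(d/\log d)$. Their proof counts faces and is specific to linear inequalities.

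For linear matrix inequalities (LMIs) without added variables, size bounds are known for the Euclidean ball [16, 18] and for hyperbolicity cones [19]. Matrix concentration [21] rules out constant-factor approximations of the cross-polytope by LMIs of subexponential order. These results do not identify the best attainable error. Bounds for arbitrary semidefinite lifts [13, 17] do not apply here, since $K_n$ has a lift of size $O(n)$.

Section 2 determines the best error per term, for any convex body $K$ with a continuous lower boundary. The lower bound allows subexponentially many LMIs, each of polynomial order and with $o(\sqrt{n/\log n})$ auxiliary variables. Section 3 evaluates this error for quadratic on/off terms and gives an explicit LMI that is asymptotically optimal for a one-sided instance. Section 4 treats any number of auxiliary variables, up to constant factors, for an instance with $M\ge n$ that arises in Optimal Transmission Switching. Section 5 concludes.

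## 2. The Best Compact Relaxation.

**2.1. Relaxations and matrix-fractional functions.** In this section, $K\subset\mathbb R^d\times\mathbb R$ is any compact convex set with nonempty interior, $D$ is its projection on $\mathbb R^d$, and $K_n$ is given by (2). We assume that $h(t)=\min\{y\mid(t,y)\in K\}$ is continuous on $D$. This holds whenever $D$ is a polytope [20, Theorem 10.2], and so for the hull of (1).

**Definition 1.** *A constraint of type $(k,r)$ is a set $\{q\mid A(q,w)\succeq0\text{ for some }w\in\mathbb R^k\}$, where $A$ is a pencil, that is, an affine map into symmetric matrices, of order at most $r$. An $(N,k,r)$-relaxation of $K_n$ is the intersection $R$ of $D^n\times\mathbb R$ with $N$ such constraints, each containing $K_n$. Its loss is*

$$
\sup\Big\{\sum_i h(t_i)-y\ \Big|\ (t_1,\dots,t_n,y)\in R\Big\}.
$$

A linear, second-order cone or semidefinite formulation with $k$ added variables is the case $N=1$, with a block-diagonal pencil. The square-root inequalities of [3] are also covered. For affine $L_0,L_1,L_2$ with $L_1,L_2\ge0$, the inequality $L_0\le\sqrt{L_1L_2}$ has type $(1,3)$, since it says that $w\ge L_0$ and $w^2\le L_1L_2$ for some $w$.

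**Definition 2.** *Let $\mathcal G$ be the set of functions*

$$
g(t)=\ell(t)+v(t)^{\mathsf T}C(t)^{-1}v(t),
$$

*where $\ell,v,C$ are affine and $C(t)\succ0$ on $D$, with any matrix order. Define*

$$
\delta(h)=\inf\Big\{\max_D\,(h-g)\ \Big|\ g\in\mathcal G,\ g\le h\text{ on }D\Big\}.
$$

The set $\mathcal G$ is a convex cone of convex functions. Such functions are classical in the theory of operator convexity [9, 14].

**2.2. Eliminating auxiliary variables.** The first lemma is an approximate Fourier–Motzkin elimination for LMIs. It combines the optimal designs of Kiefer and Wolfowitz [12] with tensor powers, which Barvinok [2] uses for a different approximation of convex bodies.

**Lemma 3.** *Let $S$ be a convex set with $0\in\operatorname{int}S$ and $-\kappa S\subseteq S$, where $0<\kappa\le1$. Let $R\supseteq S$ be a constraint of type $(k,r)$ and let $0<\varepsilon\le1$. There is a pencil $\hat A$ of order at most $r^m$, where $m=\lceil16(k+1)^2/(\kappa\varepsilon)^2\rceil$, such that $\hat A(0)\succ0$ and*

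$$
S\subseteq\{q\mid\hat A(q)\succeq0\}\subseteq(1+\varepsilon)R.
$$

*Proof.* 1. [Reductions] Since $0\in\operatorname{int}R$, the lifted feasible set has a relative interior point $(0,w_0)$. On the affine hull of that set, the pencil vanishes on $\ker A(0,w_0)$. Restrict the pencil to this affine hull and to the range of $A(0,w_0)$, and change the variables $w$ affinely. We may then assume that

$$
R=\{q\mid A(q)+\mathcal B\text{ contains a matrix }X\succeq0\},
$$

where $A(0)\succ0$ and $\mathcal B$ is a linear space of dimension at most $k$. Put

$$
\mathcal Z=\{Z\succeq0\mid \operatorname{tr}ZB=0\ \ \forall B\in\mathcal B\},\qquad
R^*=\{q\mid\operatorname{tr}ZA(q)\ge0\ \ \forall Z\in\mathcal Z\}.
$$

If $q\in R^*$ and $0\le\omega<1$, then $\operatorname{tr}ZA(\omega q)>0$ for all nonzero $Z\in\mathcal Z$. By separation, $\omega q\in R$. It therefore suffices to obtain the outer bound $(1+\varepsilon/2)R^*$.

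If $\mathcal Z=\{0\}$, take $\hat A=1$. Otherwise, compress all matrices to the range of a relative interior element of $\mathcal Z$. This preserves $\mathcal Z$, $R^*$ and the feasibility of the points of $S$. Now $\mathcal Z$ contains a positive definite matrix.

2. [Normalization] The set $\Omega=\{X\in A(0)+\mathcal B\mid X\succeq0\}$ is consequently compact, and its centroid $P$ is positive definite. Minkowski's centroid inequality says that a convex body of dimension $j\ge1$ with centroid $P$ contains $P-(X-P)/j$ whenever it contains $X$. Hence $X\preceq(k+1)P$ on $\Omega$. After a congruence, and after adding an element of $\mathcal B$ to $A$, we have $A(0)=P=I$.

For $q\in S$, choose $X(q)\succeq0$ in $A(q)+\mathcal B$. Then $\kappa X(q)+X(-\kappa q)\in(1+\kappa)\Omega$. Let $\mathcal Z_1$ consist of the elements of $\mathcal Z$ of trace one. For $Z\in\mathcal Z_1$ we obtain $X(q)\preceq2(k+1)\kappa^{-1}I$ and $\operatorname{tr}ZX(q)\le2/\kappa$. Thus

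$$
\operatorname{tr}ZX(q)^2\le L:=4(k+1)/\kappa^2 .
$$

3. [Choice of a basis] Fix a basis of $\mathcal B$, and let $Z_0\in\mathcal Z_1$ maximize the determinant of its Gram matrix for the form $(X,Y)\mapsto\operatorname{tr}ZXY$. The maximum is positive. Write $\langle X,Y\rangle=\operatorname{tr}Z_0XY$, and let $(B_j)$ be an orthonormal basis of $\mathcal B$ for this form. First-order optimality of $Z_0$ gives

$$
\sum_j\operatorname{tr}ZB_j^2\le k\qquad\forall Z\in\mathcal Z_1.\tag{3}
$$

Define $A'(q)=A(q)-\sum_j\langle B_j,A(q)\rangle B_j$, so that $A'(0)=I$. For $q\in S$ we have $A'(q)=X(q)-\sum_j\xi_jB_j$ with $\xi_j=\langle B_j,X(q)\rangle$. Bessel's inequality gives $\sum_j\xi_j^2\le L$.

4. [The new pencil] Let $\overline X$ be the average of the $m$ matrices $I\otimes\dots\otimes X\otimes\dots\otimes I$ with $m$ factors. With $\theta=\varepsilon/4$, set

$$
\hat A(q)=\overline{A'(q)}+\theta I+\frac L{4\theta}\sum_j\overline{B_j}^{\,2}.
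$$

Since $\xi_j\overline{B_j}\preceq(\theta\xi_j^2/L)I+(L/4\theta)\overline{B_j}^{\,2}$, we have $\hat A(q)\succeq\overline{X(q)}\succeq0$ on $S$.

Conversely, let $\hat A(q)\succeq0$ and $Z\in\mathcal Z_1$. Because $\operatorname{tr}ZB_j=0$, we have $\operatorname{tr}(Z^{\otimes m}\overline{B_j}^{\,2})=\operatorname{tr}(ZB_j^2)/m$. By (3),

$$
0\le\operatorname{tr}Z^{\otimes m}\hat A(q)\le\operatorname{tr}ZA(q)+\theta+\frac{Lk}{4\theta m}\le\operatorname{tr}ZA(q)+\frac\varepsilon2.
$$

As $A(0)=I$, this says that $q/(1+\varepsilon/2)\in R^*$. □

**2.3. The exact loss per term.** A valid LMI remains valid when convex combinations are taken with positive semidefinite matrix weights; see [8]. The next lemma supplies weights that certify $\delta(h)$. For diagonal weights, Jensen's inequality would make the left side of (5) nonpositive.

**Lemma 4.** *For every $\varepsilon>0$ there are points $t^1,\dots,t^J\in D$ with positive probabilities $\mu_j$, a finite set $\Sigma\subset D$, and $J\times J$ matrices $E_s\succeq0$ for $s\in\Sigma$, such that, with $\varphi=(\sqrt{\mu_j})_j$,*

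$$
\sum_s\ell(s)E_s=\operatorname{diag}\big(\ell(t^1),\dots,\ell(t^J)\big)\quad\text{for every affine }\ell,\tag{4}
$$

$$
\sum_j\mu_jh(t^j)-\sum_sh(s)\,\varphi^{\mathsf T}E_s\varphi\ \ge\ \delta(h)-\varepsilon.\tag{5}
$$

*Proof.* Call $g\in\mathcal G$ admissible if $g\le h$. For $0<\eta<1$, the sets $(1-\eta)t+\eta D$ with $t\in D$ lie in $D$ and contain balls of a fixed radius. Some finite set $\{t^j\}\subset D$ therefore meets all of them. If $t^j=(1-\eta)t+\eta s$ and $g$ is admissible, convexity of $g$ gives

$$
(h-g)(t^j)\ge(1-\eta)(h-g)(t)+\big[h(t^j)-(1-\eta)h(t)-\eta h(s)\big].
$$

The bracket tends to zero uniformly as $\eta\to0$. For small $\eta$, every admissible $g$ thus satisfies $\max_j(h-g)(t^j)\ge\delta(h)-\varepsilon$. Admissible functions form a convex set, so separation yields probabilities $\mu_j$ with

$$
\sum_j\mu_jg(t^j)\le\nu_0:=\sum_j\mu_jh(t^j)-\delta(h)+\varepsilon\quad\text{for all admissible }g.\tag{6}
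$$

Discard the points with $\mu_j=0$.

Consider the convex cone generated by $(0,\dots,0,1)$ and by the tuples

$$
\big(E,\ s_1E,\dots,s_dE,\ h(s)\varphi^{\mathsf T}E\varphi\big),\qquad s\in D,\ E\succeq0,\ \operatorname{tr}E=1.
$$

It is closed, because the generators form a compact set whose convex hull avoids the origin. The lemma asserts that it contains $(I,T_1,\dots,T_d,\nu_0)$, where $T_e$ is the diagonal matrix of the $e$th coordinates of the points $t^j$.

Suppose it does not. Then there are a pencil $\Lambda$ and $\lambda\ge0$ with

$$
\lambda h(s)\varphi\varphi^{\mathsf T}-\Lambda(s)\succeq0\ \text{ on }D,\qquad\sum_j\Lambda(t^j)_{jj}>\lambda\nu_0 .
$$

These conditions are incompatible for $\lambda=0$, so take $\lambda=1$. Subtracting a small multiple of $I$ from $\Lambda$ makes the first inequality strict and preserves the second. In an orthonormal basis starting with $\varphi$, write

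$$
-\Lambda=\begin{pmatrix}-\ell&v^{\mathsf T}\\ v&C\end{pmatrix}.
$$

By Schur complements, $g=\ell+v^{\mathsf T}C^{-1}v$ is admissible and $g(s)\varphi\varphi^{\mathsf T}\succeq\Lambda(s)$ on $D$. The $j$th diagonal entry at $s=t^j$, in the original basis, gives $\mu_jg(t^j)\ge\Lambda(t^j)_{jj}$. Summing over $j$ contradicts (6). □

Let $\tau=(\tau_1,\dots,\tau_n)$ have independent, finitely supported coordinates. A function of $\tau$ has *degree at most $p$* if it is a sum of functions that each depend on at most $p$ coordinates. Low-degree matrix functions are also central in [17]. We need only the following form of the trace method.

**Lemma 5.** *Let $X(\tau)\succeq0$ be a matrix of order $\rho$ and degree at most one, and let $\theta>0$. Suppose that $\mathbb E\,\Psi^{\mathsf T}X\Psi\le\theta\,\mathbb E|\Psi|^2$ for all vector functions $\Psi$ of degree at most $p$. Then $\Pr(\|X\|>\lambda\theta)\le\rho\lambda^{-(2p+1)}$ for all $\lambda>1$.*

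*Proof.* Put $m_j=\mathbb E\operatorname{tr}X^j/\rho$. Apply the hypothesis to the columns of $X^p$, and then use Hölder's inequality:

$$
m_{2p+1}\le\theta m_{2p}\le\theta\,m_{2p+1}^{2p/(2p+1)}.
$$

Hence $m_{2p+1}\le\theta^{2p+1}$, and Markov's inequality applies. □

The main theorem follows from these three lemmas.

**Theorem 6.** *For every $\varepsilon>0$ there are $r_0,\gamma>0$, depending only on $K$ and $\varepsilon$, such that for all $n$:*

*(a) Some $(1,0,r_0n)$-relaxation of $K_n$ has loss at most $(\delta(h)+\varepsilon)n$.*

*(b) Every $(N,k,r)$-relaxation of $K_n$ with*

$$
\ln N+(k+1)^2\ln2r\le\gamma n\tag{7}
$$

*has loss at least $(\delta(h)-\varepsilon)n$.*

*Proof.* For (a), choose $g\in\mathcal G$ with $0\le h-g\le\delta(h)+\varepsilon$. On $D^n$, the inequality $y\ge\sum_ig(t_i)$ is one LMI. Its corner entry is $y-\sum_i\ell(t_i)$, its diagonal blocks are $C(t_i)$, and its border consists of the vectors $v(t_i)$.

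For (b), let $R$ be the relaxation and put $\bar h=\max_D|h|$. We use a parameter $\alpha\in(0,1)$, chosen small in terms of $K$ and $\varepsilon$. The constant $\gamma$ is chosen after $\alpha$. The constants $c_1,c_2,\dots$ depend only on $K$.

1. [Removing the auxiliary variables] Fix $(t_0,y_0)\in\operatorname{int}K$, and let $q_0=(t_0,\dots,t_0,ny_0)$. For some $\kappa\in(0,1]$, the body $K$ translated by $-(t_0,y_0)$ contains $-\kappa$ times itself. The same $\kappa$ works for $K_n-q_0$.

Apply Lemma 3 with accuracy $\alpha$ to each of the $N$ constraints, and take the direct sum. After a congruence, we obtain a pencil $A(t,y)=A(t,0)+yB$ of order $\rho$ such that $A(q_0)=I$ and $A\succeq0$ on $K_n$. Moreover,

$$
\ln\rho\le17\gamma n/(\kappa\alpha)^2,\tag{8}
$$

and for $q\in D^n\times\mathbb R$,

$$
A(q)\succeq0\ \Longrightarrow\ q_0+\frac{q-q_0}{1+\alpha}\in R.\tag{9}
$$

The set $K_n$ contains a vertical segment centered at $q_0$ whose length is proportional to $n$. Hence $\|B\|\le c_1/n$. For $q\in K_n$, the identity $\kappa A(q)+A(q_0-\kappa(q-q_0))=(1+\kappa)I$ gives $A(q)\preceq(2/\kappa)I$.

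2. [Combining valid points] Take the data of Lemma 4 for $\varepsilon/2$. Put $H=\sum_sh(s)E_s$ and $\nu=\varphi^{\mathsf T}H\varphi$. Since $\sum_sE_s=I$, both $\|H\|$ and $|\nu|$ are at most $\bar h$.

Let $\tau_1,\dots,\tau_n$ be independent with law $\mu$. Index the standard basis $(e_\tau)$ of $(\mathbb R^J)^{\otimes n}$ by the values of $\tau$. Write $Y^{(i)}$ for a matrix $Y$ acting on the $i$th factor. Since $A$ is affine, (4) gives

$$
\begin{aligned}
0&\preceq\sum_{s\in\Sigma^n}E_{s_1}\otimes\dots\otimes E_{s_n}\otimes A\Big(s,\sum_ih(s_i)\Big)\\
&=\sum_\tau e_\tau e_\tau^{\mathsf T}\otimes A(\tau,n\nu)+\sum_i(H-\nu I)^{(i)}\otimes B.
\end{aligned}\tag{10}
$$

3. [The last term is small in low degree] Let $F=I-\varphi\varphi^{\mathsf T}$. For a vector $\xi\varphi+\zeta$ with $\zeta\perp\varphi$, the quadratic form of $H-\nu I$ has absolute value at most $2\bar h|\xi||\zeta|+2\bar h|\zeta|^2$. Therefore

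$$
\pm(H-\nu I)\preceq\bar h\,(\alpha I+3F/\alpha).
$$

Put $p=\lfloor\alpha^2n\rfloor$, and let $\mathcal H$ be the sum of the eigenspaces of $\sum_iF^{(i)}$ with eigenvalue at most $p$. The compression of $\sum_i(H-\nu I)^{(i)}$ to $\mathcal H$ has norm at most $4\bar h\alpha n$.

If $\Psi$ has degree at most $p$, the vector $\sum_\tau\sqrt{\Pr(\tau)}\,e_\tau\otimes\Psi(\tau)$ lies in $\mathcal H\otimes\mathbb R^\rho$. Indeed, each coordinate on which a summand of $\Psi$ does not depend contributes a factor $\varphi$. Testing (10) on this vector yields

$$
\mathbb E\,\Psi^{\mathsf T}A(\tau,n\nu)\Psi\ge-c_2\alpha\,\mathbb E|\Psi|^2 .
$$

4. [A feasible point with large loss] By step 1,

$$
A(\tau,n\nu)=A\Big(\tau,\sum_ih(\tau_i)\Big)+\Big(n\nu-\sum_ih(\tau_i)\Big)B\preceq c_3I .
$$

Apply Lemma 5 to $X=c_3I-A(\tau,n\nu)$, with $\theta=c_3+c_2\alpha$ and $\lambda=1+\alpha$. It shows that

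$$
A(\tau,n\nu)\succeq-c_4\alpha I\tag{11}
$$

except with probability at most $\rho(1+\alpha)^{-\alpha^2n}$.

Condition (7) forces $n\ge(\ln2)/\gamma$. By (8), the exceptional probability is therefore below $1/2$ for small $\gamma$. For small $\gamma$, Chebyshev's inequality also gives

$$
\sum_ih(\tau_i)\ge n\Big(\sum_j\mu_jh(t^j)-\alpha\Big)
$$

with probability above $1/2$. Fix $\tau$ satisfying both this inequality and (11).

By (5), the point $q=(\tau,n\nu)$ satisfies $\sum_ih(\tau_i)-n\nu\ge(\delta(h)-\varepsilon/2-\alpha)n$. By (11) and (9),

$$
q_0+\frac{q-q_0}{(1+c_4\alpha)(1+\alpha)}\in R.
$$

This point differs from $q$ by $O(\alpha)$ in each block and by $O(\alpha n)$ in the last coordinate. Uniform continuity of $h$ proves (b) once $\alpha$ is small enough. □

When $\delta(h)>0$, condition (7) has the right order in $N$ and $r$. Approximating $h$ from below by a maximum of $Q$ affine functions gives $Q^n$ linear inequalities, and their loss per term tends to zero as $Q$ grows.

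## 3. The Loss of a Quadratic On/Off Term.

We now evaluate $\delta(h)$ for (1). Lower bounds come from a fourth divided difference.

**Proposition 7.** *Let $D$ be an interval, let $s_0<\dots<s_4$ be points of $D$, and let $\beta\in\mathbb R$. Put*

$$
\omega_i=\frac{(\beta-s_i)^2}{\prod_{j\ne i}(s_i-s_j)},\qquad\Delta(g)=\sum_i\omega_ig(s_i).
$$

*Then $\delta(h)\ge-\Delta(h)/(|\omega_1|+|\omega_3|)$.*

*Proof.* Translate so that $0\in D$. Simultaneous diagonalization of the two coefficients of $C$ writes any $g\in\mathcal G$ as an affine function plus squares of affine functions divided by terms $1-\lambda s$, each positive on $D$. By polynomial division, $g$ is an affine function plus a nonnegative combination of $s^2$ and of functions $1/|s-\sigma|$ with $\sigma\notin D$.

The number $\Delta(g)$ is the fourth divided difference of $(\beta-s)^2g(s)$. Thus $\Delta$ vanishes on affine functions, $\Delta(s^2)=1$, and

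$$
\Delta\Big(\frac1{|s-\sigma|}\Big)=\frac{(\beta-\sigma)^2}{\prod_i|s_i-\sigma|}\ge0.\tag{12}
$$

So $\Delta\ge0$ on $\mathcal G$. Only $\omega_1$ and $\omega_3$ can be negative. For $g\in\mathcal G$ with $g\le h$, it follows that

$$
\Delta(h)\ge\Delta(h-g)\ge-(|\omega_1|+|\omega_3|)\max_D(h-g).\qquad\square
$$

**Theorem 8.** *For the hull of (1), $\delta(h)=0$ if and only if $l_0=u_0$.*

*Proof.* If $l_0=u_0$, put $s=x-(1-z)l_0$. Then $h=as^2/z+bs+cz$, with $|s|=O(z)$ on $D$. Replacing $z$ by $z+\eta$ in the denominator gives a minorant in $\mathcal G$ with error $O(\eta)$.

Let $l_0<u_0$, and fix $z\in(0,1)$. Restricting $h$ to this slice cannot increase $\delta$. The function $h(\cdot,z)$ attains its minimum on an interval of length $(1-z)(u_0-l_0)$, and its domain is strictly longer. After a reflection, we may choose $s_0,s_1,s_2$ in that interval and $s_3<s_4$ to its right. With $\beta=s_4$ we have $\omega_4=0$, and so $\Delta(h)=\omega_3\,(h(s_3,z)-\min h(\cdot,z))<0$. □

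The setting of [7], where the off state is a point, is therefore the only case of (1) in which relaxations satisfying (7) can have arbitrarily small loss per term.

For a numerical value, take $f(x)=x^2$ and $\bar y=1$, and consider two instances:

- *One-sided:* $[l_1,u_1]=[0,1]$ and $[l_0,u_0]=[-M,0]$. Here $h=x_+^2/z$.
- *Symmetric:* $[l_1,u_1]=[-1,1]$ and $[l_0,u_0]=[-M,M]$. Here $h=(|x|-M(1-z))_+^2/z$.

In both cases $0\le h\le1$, with $h=0$ at $z=0$. Define

$$
s_*=\frac{3\sqrt3-4}{11},\qquad\beta=1+2s_*,\qquad\delta_*=s_*^2+2s_*=\frac{42\sqrt3-45}{121},
$$

$$
g_*(s)=\frac{4\beta^3}{27(\beta-s)}-\delta_* .
$$

**Proposition 9.** *For all $s\le1$, we have $0\le s_+^2-g_*(s)\le\delta_*$. If $h_m$ denotes the function $s_+^2$ on $[-m,1]$, then $\delta(h_m)\to\delta_*$ as $m\to\infty$.*

*Proof.* Using $11s_*^2+8s_*=1$, one checks that

$$
(\beta-s)(s^2+\delta_*)-\tfrac4{27}\beta^3=(1-s)(s-s_*)^2,
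$$

$$
\tfrac4{27}\beta^3-s^2(\beta-s)=\big(s-\tfrac23\beta\big)^2\big(s+\tfrac13\beta\big).
$$

Let $e(s)=s_+^2-g_*(s)$. These identities give $0\le e\le\delta_*$ on $[0,1]$, with $e(s_*)=e(1)=0$ and $e(2\beta/3)=\delta_*$. As $s$ decreases from $0$ to $-\infty$, the value $e(s)$ increases to $\delta_*$. This proves the first claim, and also $\delta(h_m)\le\delta_*$.

Apply Proposition 7 with this $\beta$ and the points $-m,\,-\sqrt m,\,s_*,\,2\beta/3,\,1$. By (12), $\Delta(g_*)=0$, so

$$
-\Delta(h_m)=|\omega_1|\,e(-\sqrt m)+|\omega_3|\,\delta_*-\omega_0\,e(-m).
$$

Since $\omega_0\sim m^{-2}$ and $|\omega_1|\sim m^{-3/2}$, the resulting lower bound tends to $\delta_*$. □

**Theorem 10.** *(a) For the one-sided instance and every $M>0$, the inequality*

$$
\begin{pmatrix}y+\delta_*\sum_iz_i&\sqrt{4\beta^3/27}\;\mathbf z^{\mathsf T}\\ \sqrt{4\beta^3/27}\;\mathbf z&\operatorname{diag}(\beta z_i-x_i)\end{pmatrix}\succeq0
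$$

*of order $n+1$ is valid for $K_n$ and has loss at most $\delta_*n$.*

*(b) For every $\varepsilon>0$ there are $M_0,\gamma>0$ with the following property. For either instance and all $M\ge M_0$, every relaxation satisfying (7) has loss at least $(\delta_*-\varepsilon)n$.*

*Proof.* The LMI in (a) says that $y\ge\sum_iz_ig_*(x_i/z_i)$, where terms with $z_i=0$ are zero. Proposition 9 gives the claim.

For (b), fix $z\in(0,1)$ and $m$ with $z\,\delta(h_m)\ge\delta_*-\varepsilon/2$, and let $M_0=mz/(1-z)$. Consider the body

$$
K'=\{(s,y')\mid-m\le s\le1,\ s_+^2\le y'\le1\}.
$$

Set $y=zy'$. Set $x=zs$ in the one-sided instance and $x=zs+(1-z)M$ in the symmetric one. For $M\ge M_0$, this maps $K'$ into $K$, and $h(x,z)=zh_m(s)$. A relaxation of $K_n$ pulls back to a relaxation of $K'_n$ with the same parameters. Apply Theorem 6(b) to $K'$, which does not depend on $M$, with accuracy $\varepsilon/2$. □

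In the one-sided instance, Theorem 6(b) and the perspective $zg_*(x/z)$ thus identify $\delta_*$ as the limiting loss per term. The lower bounds in Theorems 8 and 10, and in Theorem 11 below, use only points with $z_1=\dots=z_n$. They therefore also hold for the single on/off constraint $\sum_if(x_i)\le y$.

## 4. Optimal Transmission Switching.

**4.1. The cosine constraints.** Consider a network with $M+1$ buses in which every line has the angle bound $\bar\theta<\pi/2$. The Quadratic Convex relaxation [11] replaces $\cos\theta$ on a line by a variable $\mathit{cs}$. If the line is on, then

$$
|\theta|\le\bar\theta,\qquad\cos\bar\theta\le\mathit{cs}\le1-(1-\cos\bar\theta)\,\theta^2/\bar\theta^2 .
$$

If it is off, then $\mathit{cs}=0$, and [3, Proposition 7] supplies the bound $|\theta|\le M\bar\theta$. The substitution $x=\theta/\bar\theta$, $y=(z-\mathit{cs})/(1-\cos\bar\theta)$ produces exactly the symmetric instance.

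For $n$ lines forming a forest, the angle differences are independent coordinates and $n\le M$. With unit voltages and equal conductances, $\sum_iy_i$ is proportional to the active power dissipated on those lines. The next result concerns this part of the model, without the network's other constraints.

**4.2. The number of auxiliary variables.** For a relaxation $R$, put

$$
y_{\min}(R)=\inf\Big\{y\ \Big|\ (t,y)\in R,\ \sum_ih(t_i)\ge n/576\Big\}.
$$

For the hull itself, this value is $n/576$.

**Theorem 11.** *Consider the symmetric instance with $M\ge n$.*

*(a) Every $(N,k,r)$-relaxation satisfies $y_{\min}\le3(k+1)\ln(2Nr)$.*

*(b) For all $k\ge0$ and $r\ge70n^2$, some $(1,k,r)$-relaxation made of linear inequalities satisfies $y_{\min}\ge c_0\min\{n,(k+1)\ln r\}$, where $c_0>0$ is an absolute constant.*

*Proof of (a).* Fix all $z_i=1/2$ and put $s_i=2x_i-M$. Then $K_n$ contains every point with

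$$
s\in[-2M,1]^n,\qquad\sum_ih(t_i)=\tfrac12\sum_i(s_i)_+^2\le y\le n/2.
$$

Let $p=\lceil4\ln(2Nr)\rceil$. If $(k+1)p\ge n$, the point $s=\mathbf 1$, $y=n/2$ proves the claim. Otherwise, fix $y=(k+1)p/2$, which is at most $3(k+1)\ln(2Nr)$. The points $s=-2Me_i$ are feasible. So are the indicator vectors $s=\mathbf 1_T$ with $|T|\le(k+1)p$.

1. [One matrix dominates all short sums] Consider one of the $N$ constraints. Let $A_0$ be its constant term on this slice, and let $\mathcal B$ be the span of the coefficients of $w$. Write $2MF_i\succeq0$ for the value of the pencil at a feasible lift of $-2Me_i$. The coefficient of $s_i$ then equals $A_0/(2M)-F_i$ modulo $\mathcal B$. Hence $s$ is feasible if and only if

$$
\sum_is_iF_i\preceq X\quad\text{for some }X\in\Big(1+\frac{\sum_is_i}{2M}\Big)A_0+\mathcal B.\tag{13}
$$

Since $s=0$ is feasible, $A_0+\mathcal B$ contains a positive semidefinite matrix. Increasing the coefficient of $A_0$ in (13) therefore preserves solvability.

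For $|T|\le p$, consider the convex set

$$
\Big\{P\in\tfrac32A_0+\mathcal B\ \Big|\ P\succeq\sum_{i\in T}F_i\Big\}.
$$

Any $k+1$ of these sets intersect. Indeed, the indicator vector of the union of their index sets is feasible, that union has at most $n\le M$ elements, and $F_i\succeq0$. By Helly's theorem, all the sets share a point $P$, and $P\succeq0$.

2. [Random halves] Let $U$ be a uniformly random subset of $\{1,\dots,n\}$. Put $\chi_i=1$ for $i\in U$ and $\chi_i=-1$ otherwise. Restrict to the range of $P+\sum_iF_i$, and normalize this matrix to $I$.

For $\Psi$ of degree at most $p$, write $\Psi=\sum_{|T|\le p}\Psi_T\prod_{i\in T}\chi_i$. For a given $i$, split $\Psi=\Psi'+\chi_i\Psi''$, where $\Psi'$ and $\Psi''$ do not involve $\chi_i$. With $|v|_i^2=v^{\mathsf T}F_iv$,

$$
\begin{aligned}
\mathbb E\,\mathbf 1_{i\in U}|\Psi|_i^2=\tfrac12\mathbb E|\Psi'+\Psi''|_i^2
&\le\tfrac34\mathbb E|\Psi'|_i^2+\tfrac32\mathbb E|\Psi''|_i^2\\
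&=\tfrac34\mathbb E|\Psi|_i^2+\tfrac34\sum_{T\ni i}|\Psi_T|_i^2 .
\end{aligned}
$$

Sum over $i$ and use $\sum_{i\in T}F_i\preceq P$. This verifies the hypothesis of Lemma 5 for $X=\sum_{i\in U}F_i$ and $\theta=3/4$.

Take $\lambda=7/6$. Except with probability at most $r(6/7)^{2p+1}<1/(2N)$, we obtain $X\preceq\frac78(P+\sum_iF_i)$, that is,

$$
\sum_{i\in U}F_i-7\sum_{i\notin U}F_i\preceq7P.\tag{14}
$$

Some $U$ with $|U|\ge n/2$ therefore satisfies (14) for all $N$ constraints.

3. [The point] Set $s_i=1/12$ on $U$ and $s_i=-7/12$ elsewhere. Then

$$
\sum_is_iF_i\preceq\tfrac7{12}P\in\tfrac78A_0+\mathcal B .
$$

Also $\sum_is_i\ge-n/4$, so the coefficient in (13) is at least $7/8$. Thus $s$ is feasible, and $\sum_ih(t_i)=|U|/288\ge n/576$. □

*Proof of (b).* We group terms in the manner of [15], and may assume $k<n$. On $D$,

$$
h(x,z)=\max_{|\alpha|\le1}\big(2\alpha x-2|\alpha|M(1-z)-\alpha^2z\big).
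$$

Restricting $\alpha$ to the 35 multiples of $1/17$ in $[-1,1]$ gives a function $\tilde h\ge0$ with $h-1/1152\le\tilde h\le h$.

Let $j=\lfloor\ln(r/2n)/\ln35\rfloor$. Then $j\ge1$ and $j\ge\ln r/(4\ln35)$. Split the indices into $\lceil n/j\rceil$ blocks of size at most $j$. Distribute the blocks among $k+1$ groups, with at most $G=\lceil n/((k+1)j)\rceil$ blocks per group.

Introduce variables $w_0,\dots,w_k\ge0$ with sum $y$, so that $k$ of them are free. For each block, require the variable of its group to be at least the sum of $\tilde h(t_i)$ over the block. This formulation is valid and uses at most $2n\cdot35^j\le r$ linear inequalities. It implies $y\ge\sum_i\tilde h(t_i)/G$. Hence

$$
y_{\min}\ge\frac n{1152\,G}\ge\frac{\min\{n,(k+1)j\}}{2304}.\qquad\square
$$

For $N=1$ and $r\ge70n^2$, the best value of $y_{\min}$ thus has order $\min\{n,(k+1)\ln r\}$. By this measure, semidefinite constraints improve on linear ones by at most a constant factor.

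## 5. Conclusion.

The hull of [3] cannot be carried over to many terms without paying in variables, size or accuracy, unless the off state is a point. Under condition (7), the loss per term is governed exactly by the distance from $h$ to the matrix-fractional functions below it, and one LMI of linear order is essentially optimal. For the switching instance with $M\ge n$, a constant-factor relaxation of polynomial size needs $\Omega(n/\log n)$ auxiliary variables.

Two questions remain open. We have not shown that $(k+1)^2$ can be replaced by $k+1$ in (7), although Theorem 11 suggests it. We have also not computed the limiting constant of the symmetric instance, for which Theorem 10 gives only the lower bound $\delta_*$.

## REFERENCES

[1] E. Balas, *Disjunctive programming: properties of the convex hull of feasible points*, Discrete Appl. Math., 89 (1998).

[2] A. Barvinok, *Approximations of convex bodies by polytopes and by projections of spectrahedra*, arXiv:1204.0471.

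[3] K. Bestuzheva, H. Hijazi, and C. Coffrin, *Convex relaxations for quadratic on/off constraints and applications to optimal transmission switching*, INFORMS J. Comput., 32 (2020). Statement numbers follow the preprint.

[4] P. Bonami, A. Lodi, A. Tramontani, and S. Wiese, *On mathematical programming with indicator constraints*, Math. Program., 151 (2015).

[5] S. Ceria and J. Soares, *Convex programming for disjunctive convex optimization*, Math. Program., 86 (1999).

[6] M. Conforti, M. Di Summa, and Y. Faenza, *Balas formulation for the union of polytopes is optimal*, arXiv:1711.00891.

[7] O. Günlük and J. Linderoth, *Perspective reformulations of mixed integer nonlinear programs with indicator variables*, Math. Program., 124 (2010).

[8] J. W. Helton, I. Klep, and S. McCullough, *The matricial relaxation of a linear matrix inequality*, arXiv:1003.0908.

[9] J. W. Helton, S. McCullough, and V. Vinnikov, *Noncommutative convexity arises from linear matrix inequalities*, J. Funct. Anal., 240 (2006).

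[10] H. Hijazi, P. Bonami, G. Cornuéjols, and A. Ouorou, *Mixed-integer nonlinear programs featuring on/off constraints*, Comput. Optim. Appl., 52 (2012).

[11] H. Hijazi, C. Coffrin, and P. Van Hentenryck, *Convex quadratic relaxations for mixed-integer nonlinear programs in power systems*, Math. Program. Comput., 9 (2017).

[12] J. Kiefer and J. Wolfowitz, *The equivalence of two extremum problems*, Canad. J. Math., 12 (1960).

[13] P. K. Kothari and A. D. Lin, *Exponential lower bounds on semidefinite programming relaxations for CSPs*, arXiv:2612.02300.

[14] F. Kraus, *Über konvexe Matrixfunktionen*, Math. Z., 41 (1936).

[15] J. Kronqvist, R. Misener, and C. Tsay, *P-split formulations: a class of intermediate formulations between big-M and convex hull for disjunctive constraints*, arXiv:2202.05198.

[16] M. Kummer, *Two results on the size of spectrahedral descriptions*, SIAM J. Optim., 26 (2016).

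[17] J. R. Lee, P. Raghavendra, and D. Steurer, *Lower bounds on the size of semidefinite programming relaxations*, in Proc. STOC, 2015.

[18] G. Li and K. Shu, *Bounds on the semidefinite programming complexity of the Euclidean ball*, arXiv:2609.21089.

[19] P. Raghavendra, N. Ryder, N. Srivastava, and B. Weitz, *Exponential lower bounds on spectrahedral representations of hyperbolicity cones*, arXiv:1711.11497.

[20] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[21] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, arXiv:1004.4389.

[22] J. P. Vielma, *Small and strong formulations for unions of convex sets from the Cayley embedding*, arXiv:1704.03954.
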